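# On the Best Numbering for the Simple Policy Iteration Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simple policy iteration algorithm always switches the highest numbered switchable vertex. We ask how fast it becomes if the numbering is the best one for the given game, while the initial strategy is arbitrary. We study halting simple stochastic games with $n$ min vertices and no max vertices. If the graph is acyclic, $n$ switches suffice. We construct games of polynomial size, acyclic except for one edge, on which every numbering needs $2^{\Omega(n/\log n)}$ switches from some initial strategy. The exponent is optimal up to a constant factor: on every such game, whatever its cycles, almost all numberings need at most $2^{(1+o(1))n/\log_2 n}$ switches from every initial strategy.

## 1. Introduction

Melekopoglou and Condon [17] showed that policy iteration can take exponential time on an acyclic game, if the vertex to be switched is chosen by its number. They observed that a topological sort removes the difficulty, and then defeated the sort by closing a cycle with one back edge.

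That edge only conceals the good order. By their Corollary 3.4, whether vertex $k$ of the cyclic graph is switchable depends only on the choices at vertices $1,\dots,k$. So the reversed numbering still needs at most $n$ switches, from any initial strategy. Does every game have a good numbering, which a cleverer preprocessing might find? We show that one back edge can destroy all good numberings, and we determine how much can be lost.

### 1.1. Description of the numbering problem

In this paper a **game** is a directed graph with a 0-sink, a 1-sink, $n$ **min** vertices and any number of **average** vertices. Every vertex other than a sink has two outgoing edges. A **strategy** $S$ chooses an edge $S_i\in\{0,1\}$ at each min vertex $i$. A token follows the chosen edge at a min vertex and a uniformly random edge at an average vertex. We require that it reaches a sink with probability 1 under every strategy. The **value** $V(v)$ is the probability of reaching the 1-sink from $v$.

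A min vertex is **switchable** if its chosen child has a larger value than its other child, and **firm** if its chosen child has a smaller value. Given a numbering $\pi$ of the min vertices, the **Simple Policy Iteration Algorithm** switches the highest numbered switchable vertex until none is left. Let $T(G,\pi)$ be the largest number of switches that it makes on $G$, over all initial strategies.

If $G$ is acyclic, then $T(G,\pi)\le n$ when the numbers increase along paths. We prove the following, with logarithms to base 2.

— For every $n$ there is a game $G$ of size polynomial in $n$, which becomes acyclic when one edge is deleted, such that $T(G,\pi)\ge 2^{\Omega(n/\log n)}$ for **every** $\pi$ (Theorem 5.2).

— For every game $G$, almost all $\pi$ satisfy $T(G,\pi)\le 2^{(1+o(1))n/\log n}$ (Theorem 2.2).

Thus $\max_G\min_\pi T(G,\pi)=2^{\Theta(n/\log n)}$, and the same holds if only one back edge is allowed. The lower bound applies to any preprocessing that outputs a numbering without seeing the initial strategy, even if it has unlimited time and knows the optimal strategy. The topological algorithm of [17] is a special case. The bad initial strategy depends on the numbering, and this is unavoidable (Lemma 2.3).

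### 1.2. Previous Work

Policy iteration is due to Howard [13], and simple stochastic games to Condon [5]. The exponential bounds of [17] have been extended to perturbed instances (Christ and Yannakakis [4]) and to combinations of pivot rules (Disser and Mosis [7]). Disser, Loho, Maat and Mosis [6] prove superpolynomial bounds for whole classes of rules that compare indices. In these results the numbering is supplied together with the instance. Fukuda and Namiki [10] showed how much this can matter: Murty's exponential example for the least index method takes $n$ expected steps after a random renumbering.

For a random numbering and a fixed initial strategy, Auger, Coucheney and Strozecki [2] give an expected bound of $e^{2\sqrt n}$. It builds on the work of Kalai [14], Matoušek, Sharir and Welzl [16] and Ludwig [18]; see also Gärtner [11] and the recent faster algorithm of Hansen and Zwick [12]. An expected bound of this size does not yield one numbering that is good for all $2^n$ initial strategies. Friedmann, Hansen and Zwick [9] prove superpolynomial lower bounds for random orderings, which leave open that some ordering is good. We know of no earlier superpolynomial lower bound, and no earlier $2^{o(n)}$ upper bound, on $\max_G\min_\pi T(G,\pi)$.

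Our games are not hard for other methods. Games with a bounded feedback vertex set can be solved in polynomial time even with two players [1].

We borrow several ideas. Ranking subcubes by their optima, as in Section 2, is the idea behind [14, 16, 18]. Carrying a signed quantity as the difference of two values comes from [17], and Fearnley and Savani [8] simulate circuits with policy iteration. We also use the permutation network of Beneš [3], and the idea of coding for a memory with known defective cells (Kuznetsov and Tsybakov [15]).

### 1.3. Faces of the Strategy Cube

A **face** is the set of strategies with prescribed choices at some min vertices. The other min vertices are **free**. Let $\Phi(S)$ be the sum of all values under $S$. We use two standard facts [5, 13].

(F1) Switching a switchable vertex strictly decreases $\Phi$.

(F2) A strategy of a face at which no free vertex is switchable minimizes every value over that face.

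It follows from (F2) that a strategy at which all free vertices are firm is the only strategy of its face with no switchable free vertex.

Section 2 proves the upper bound. Section 3 turns certain systems of linear equations into games with one back edge. Section 4 describes a counter that works in any order, once it is wired for that order. Section 5 builds a single game in which the initial strategy supplies the wiring.

## 2. Simple Policy Iteration with a Random Numbering

Let $v_1,\dots,v_n$ be the min vertices in increasing order of their numbers. We embed the runs from all initial strategies in one tree. We then show that, for most numberings, no relevant path of the tree has many opportunities to branch cheaply. Put $q=\lceil\log^2 n\rceil$.

**Definition 2.1.** A free vertex $v$ splits a face $\mathcal C$ into two halves. Let $\mu_{\mathcal C}(v)$ be the larger of the minima of $\Phi$ over the two halves.

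A **node** is a pair $(\mathcal C,\varphi)$ with $\varphi\in\mathbb R\cup\{\infty\}$. A free vertex $v$ is **live** at this node if $\mu_{\mathcal C}(v)<\varphi$. It is **cheap** if it is live and at most $q$ live vertices $u$ satisfy $\mu_{\mathcal C}(u)\ge\mu_{\mathcal C}(v)$.

The root is the set of all strategies, with $\varphi=\infty$. A node of depth $d<n$ has four children, labeled $(a,e)\in\{0,1\}^2$. The face of the child is the half of $\mathcal C$ in which $v_{d+1}$ chooses $a$. Its threshold is $\varphi$ if $e=0$, and $\min(\varphi,\mu_{\mathcal C}(v_{d+1}))$ if $e=1$. The step to a child is called live or cheap if $v_{d+1}$ is live or cheap at the parent.

Each node has at most $q$ cheap vertices, as one sees by considering a cheap vertex with least $\mu_{\mathcal C}$. The set of live vertices can only shrink along a path. A live step with $e=1$ that is not cheap removes more than $q$ of them, so a path has at most $n/q$ such steps.

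**Lemma 2.1.** The strategies visited in any run correspond to the leaves of a subtree in which all leaves have depth $n$, each node has at most one child for each value of $e$, and every step with $e=1$ is live.

**Proof:** A phase of depth $d$ is a maximal part of the run in which none of $v_1,\dots,v_d$ is switched. At its end no higher numbered vertex is switchable, so by (F2) it ends at a minimum of $\Phi$ over its face. By (F1), a phase of depth $d$ therefore consists of one or two phases of depth $d+1$.

Assign the root to the whole run. Assign to a first subphase the child with its face and $e=0$, and to a second subphase the child with its face and $e=1$. We claim that $\Phi<\varphi$ throughout each phase. Suppose this holds for a phase with two subphases, and let the first end at $S$. Then $S$ is optimal in its half, and the other half contains a better strategy. So $\mu_{\mathcal C}(v_{d+1})=\Phi(S)<\varphi$. Hence the step is live, and the claim passes to both children. The phases of depth $n$ are the visited strategies. □

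**Theorem 2.2.** Fix $\gamma>0$. For every game $G$ with $n$ min vertices, all but a fraction $2^{-\gamma n+o(n)}$ of the numberings satisfy
$$T(G,\pi)\le 2^{(1+\gamma+o(1))\,n/\log n}.$$
The $o(\cdot)$ terms do not depend on $G$.

**Proof:** Let $k=\lceil(1+\gamma)n/\log n\rceil$, and let $B(j)=\sum_{i\le j}\binom ni$. Call $\pi$ bad if some path of length $n$ from the root has at least $k$ cheap steps and at most $k+n/q$ steps with $e=1$.

Fix a sequence of labels and choose $\pi$ uniformly. The node reached at depth $d$ depends only on $v_1,\dots,v_d$. Given these, the next step is cheap with probability at most $q/(n-d)$. So any $k$ specified steps are all cheap with probability at most $q^k/k!$, and
$$\Pr[\pi\text{ is bad}]\le 2^n\,B(k+n/q)\binom nk\frac{q^k}{k!}=2^{-\gamma n+o(n)}.$$
Here we used $\log k!=(1+\gamma)n+o(n)$, and that the three middle factors are $2^{o(n)}$.

Let $\pi$ not be bad, and take the subtree of any run. Each of its paths has fewer than $k$ cheap steps. Otherwise we could cut the path after its $k$-th cheap step and continue with $e=0$, which would show that $\pi$ is bad.

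A leaf is determined by the labels $e$ at its cheap steps, together with the set of depths of its other steps with $e=1$. So there are at most $2^kB(n/q)=2^{k+o(n/\log n)}$ leaves. □

Letting $\gamma$ tend to 0 slowly gives the form stated in Section 1.1. The next lemma, an easy consequence of the same ranking, explains the order of the quantifiers in our problem.

**Lemma 2.3.** For each game and each initial strategy, some numbering needs at most $n$ switches.

**Proof:** We use induction on the dimension of a face $\mathcal C$. Give the lowest number to a free vertex $v$ with least $\mu_{\mathcal C}(v)$. Number the others recursively, for the half that contains the initial strategy. If $v$ is ever switched, then afterwards $\Phi<\mu_{\mathcal C}(u)$ for every free $u$. So no further switch in $\mathcal C$ is possible. □

## 3. Games with One Back Edge

It is easier to design linear equations than graphs. This section gives a condition under which equations describe a game, and shows that small perturbations of such equations do too.

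A **form** is an affine function of variables $y_0,\dots,y_n$ with rational coefficients. Its **norm** is the sum of the absolute values of its coefficients, including the constant term.

**Definition 3.1.** A **network** with gates $1,\dots,n$ consists of a form $F$ and forms $x_1,\dots,x_n$, where $x_i$ involves only $y_0,\dots,y_{i-1}$. Its equations for $S\in\{0,1\}^n$ are
$$y_i=S_ix_i\quad(1\le i\le n),\qquad F=0.$$
We call $x_i$ the **input** and $y_i$ the **output** of gate $i$. The gate is **on** if $S_i=1$ and **off** otherwise.

**Definition 3.2.** Let $H>n$ be an integer. A network is **$H$-positive** if its forms have norm at most $H$, and there are numbers $P_{ij}\ge0$ $(0\le j<i\le n)$, with row sums at most $H$, for which the following holds. Put $U_0=y_0$, $R_i=\sum_{j<i}P_{ij}U_j$ and $U_i=R_i+y_i$. Then

— each $R_i+x_i$ is a constant plus a nonnegative combination of $U_0,\dots,U_{i-1}$;

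— $F$ is a constant plus a combination of $U_0,\dots,U_n$ with all coefficients at least $1/H$.

**Lemma 3.1.** Put $\nu=(4H)^{-n-3}$ and $y_{\max}=4H(2/\nu^2)^{n+1}$. Suppose that each form of a network differs from the corresponding form of an $H$-positive network by a form of norm at most $\nu$. Then one can construct a game with the following properties, in time polynomial in the bit length of $H$, $P$ and the network.

(a) Its min vertices are the gates and one **return vertex**. Deleting one edge of the return vertex, the **back edge**, leaves an acyclic graph.

(b) Under any strategy $S$ that uses the back edge, the return vertex is not switchable. Moreover, the equations for $S$ have a solution with all $|y_i|\le y_{\max}$, at which $V(\text{child }0\text{ of }i)-V(\text{child }1\text{ of }i)$ is a positive multiple of $x_i$ for every gate $i$.

So an off gate is switchable exactly when its input is positive, and an on gate exactly when its input is negative.

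**Proof:** We first make all coefficients strictly positive. Let $A$ and $f$ be the linear parts of $(x_i)$ and $F$ in the positive network, and $A'$ and $f'$ those in the perturbed one. Rows and columns are indexed from 0, and row 0 is zero. Since $y=(I-P)U$, positivity says that $P+A(I-P)\ge0$ and $f(I-P)\ge 1/H$.

Put $\xi_i=(4H)^{i-n-2}$. Let $E_{ij}=\xi_i$ for $j<i$ and $E_{ij}=0$ otherwise, and let $P'=P+E$. Then
$$P'+A'(I-P')=[P+A(I-P)]+E-AE+(A'-A)(I-P').$$
For $j<i$, the $(i,j)$ entries of the last two terms have absolute values at most $H\xi_{i-1}=\xi_i/4$ and $2H\nu\le\xi_i/4$. So the $(i,j)$ entry of the sum is at least $\xi_0$. Similarly,
$$f'(I-P')\ge 1/H-H\xi_n-2H\nu\ge\xi_0.$$

From now on, define $R_i$ and $U_i$ using $P'$, and let $x_i$ and $F$ be the perturbed forms. Give $R_i$ and $R_i+x_i$ the index $i$, and give $F$ the index $n+1$. Each of these expressions, of index $i$, can be written as
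$$c+\sum_{j<i}a_jU_j,\qquad \xi_0\le a_j\le6H^2,\quad |c|\le2H.$$

Choose $\kappa\in[\nu^2/2,\nu^2]$ to be a common denominator of all these numbers, divided by a power of two. For each expression build a **lottery**, which moves the token

— to gate $j$ with probability $a_j\kappa^{i-j}$, for $1\le j<i$;

— to the 0-sink with probability $\kappa^i(a_0/2+c\kappa)$;

— to the 1-sink with probability $\kappa^i(a_0/2-c\kappa)$;

— to the return vertex with the remaining probability.

These probabilities are positive and dyadic, with polynomially many bits. A lottery is therefore an acyclic graph of polynomially many average vertices: generate a uniform binary fraction bit by bit, and stop once its place among the cumulative probabilities is known.

Edges 0 and 1 of gate $i$ lead to the lotteries for $R_i$ and $R_i+x_i$. One edge of the return vertex leads to the 1-sink. The other is the back edge, which leads to the lottery for $F$. This gives (a). The game halts because every lottery reaches a sink with positive probability.

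Let $S$ use the back edge, and let $\zeta$ be the value of the return vertex. As $\zeta\le1$, this vertex is not switchable. Set
$$U_0=(\zeta-\tfrac12)/\kappa,\qquad U_j=(\zeta-V(j))/\kappa^{j+1},\qquad y=(I-P')U.$$
Then $|y_i|\le y_{\max}$. Substituting the probabilities shows that a lottery of index $i$ has value
$$\zeta-\kappa^{i+1}\Big(c+\sum_{j<i}a_jU_j\Big).$$
For the lottery of $F$, whose value is $\zeta$, this gives $F=0$. For gate $i$ it gives $U_i=R_i+S_ix_i$, that is, $y_i=S_ix_i$. The values of the two children of gate $i$ differ by $\kappa^{i+1}x_i$. □

## 4. A Counter for an Arbitrary Order

In a network, a gate can read only earlier gates and the single feedback quantity. The numbering need not respect this order in any way. We describe a counter that tolerates any relation between the two orders.

Suppose that $6r$ min vertices occupy distinct **positions** in $\{1,\dots,W\}$. We refer to each by its position $g$. They are divided into **levels** $k=1,\dots,r$, in turn, as follows.

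— The two lowest numbered vertices not yet used are the **triggers** of level $k$.

— Of the remaining vertices, the four with the smallest positions are the **helpers** of level $k$. They receive the types $\theta=1,2,4,5$, in such a way that type 5 has a higher number than type 4.

Thus the helpers of level $k$ precede all vertices of later levels in position. The triggers of level $k$ have lower numbers than the helpers of level $k$ and all vertices of later levels.

**Definition 4.1.** Let $0<\varepsilon\le(10^4W^2\,21^r)^{-1}$ and $\delta_k=\varepsilon^{(W+1)k}$. Vertex $g$ has an input $t_g$ and an output $u_g=S_gt_g$. Write $u_{k,\theta}$ for the output of the helper of type $\theta$ in level $k$, and put
$$e_k=u_{k,1}-u_{k,2},\qquad e'_k=u_{k,4}-u_{k,5},$$
$$Q_1=\sum_g\varepsilon^gu_g,\qquad Q_{k+1}=Q_k-\sum_{g\text{ helper of level }k}\varepsilon^gu_g-7e_k+e'_k .$$
Let $J_g$ be the sum of $e_l-e'_l$ over the levels $l$ whose four helpers all precede $g$. The **counter equations** require that

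— a helper $g$ of type $\theta$ in level $k$ has $t_g=Q_k-\theta\delta_k$;

— a trigger $g$ in level $k$ has $t_g=3\varepsilon^{-g}\delta_k-J_g$.

A face of a game **carries the counter** if its free vertices are these $6r$ vertices and, at each of its strategies, the counter equations have a solution for which $V(\text{child }0\text{ of }g)-V(\text{child }1\text{ of }g)$ has the sign of $t_g$ for all $g$.

Roughly, the helpers learn through the feedback $Q_1$ how many triggers of their level are on. If none or both are on, the later levels are free to run. If exactly one is on, they are reset.

Call a strategy **$k$-clean** if each of the levels $1,\dots,k-1$ is entirely on or entirely off.

**Lemma 4.1.** Let the strategy be $k$-clean, $k\le r$, and let $j$ triggers of level $k$ be on. Then $|Q_k-3j\delta_k|\le\delta_k/100$, and both triggers of level $k$ have positive input.

**Proof:** For $l<k$ we have $e_l=e'_l=0$ if level $l$ is off, and $e_l=e'_l=\delta_l$ if it is on. So level $l$ contributes nothing to any $J_g$, and $7e_l-e'_l$ cancels the terms $3\delta_l$ of its triggers in $Q_1$. Hence
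$$Q_k=\sum_{\substack{g\text{ helper}\\ \text{of level}\ \ge k}}\varepsilon^gu_g+\sum_{l\ge k}\ \sum_{\substack{g\text{ trigger}\\ \text{of level }l}}3S_g\delta_l-\sum_{g\text{ trigger}}S_g\varepsilon^gJ_g .$$

Put $M_l=|Q_l|+5\delta_l$. The helpers of level $l$ have outputs of absolute value at most $M_l$, so $M_{l+1}\le21M_l$. Thus every helper of level at least $k$ has $|u_g|\le21^rM_k$, and $|J_g|\le W21^rM_k$ for all $g$. Therefore
$$|Q_k-3j\delta_k|\le3\varepsilon W^2\,21^rM_k\le M_k/3000.$$
This implies $M_k\le12\delta_k$, and the first claim follows. Also $|J_g|\le12W21^r\delta_k<\delta_k/\varepsilon$, which gives the second. □

In particular, at a $k$-clean strategy with $k\le r+1$, all helpers of levels below $k$ are firm.

**Lemma 4.2.** Consider the algorithm on a face that carries the counter, and let $1\le k\le r+1$. Suppose that the current strategy is $k$-clean and that levels $k,\dots,r$ are off. Then the algorithm next makes at least $2^{r-k+1}-1$ switches, all within these levels, after which they are all on.

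**Proof:** We use downward induction on $k$. The case $k=r+1$ is trivial.

The strategy is also $(k+1)$-clean, so the algorithm first turns on all levels beyond $k$. By Lemma 4.1, the switchable vertices are then exactly the triggers that are off. So the higher numbered trigger of level $k$ is switched on.

We next examine the three strategies of Figure 4.1. The entries follow from Lemma 4.1 and the definition of $Q_{k+1}$.

| triggers on in level $k$ | helper types on | $Q_k$ | $e_k-e'_k$ | $Q_{k+1}$ |
|---|---|---|---|---|
| one | 1, 2 | 3 | 1 | −4 |
| both | 1, 2 | 6 | 1 | −1 |
| both | 1, 2, 5 | 6 | 2 | −2 |

*Figure 4.1: Three $k$-clean strategies with all later levels off. The last three columns are in units of $\delta_k$, with error less than 1/10.*

In each row, all vertices of later levels are firm. Indeed, a helper of level $l>k$ has negative input because $Q_l=Q_{k+1}<0$. A trigger of level $l>k$ has input at most $3\varepsilon\delta_k-(e_k-e'_k)<0$.

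Let $Z$ consist of the helpers of level $k$ and all vertices of later levels. The helpers of earlier levels stay firm, and the triggers of levels up to $k$ have lower numbers than all of $Z$. So the algorithm now works within $Z$ until no vertex of $Z$ is switchable. In the first row of the figure every vertex of $Z$ is firm. By (F2), that row is the strategy reached.

The second trigger of level $k$ is switched next, which gives the second row. There the only switchable vertices of $Z$ are the helpers of types 4 and 5 in level $k$. Type 5 has the higher number, so it is switched, which gives the third row. Then type 4 is switched.

Level $k$ is now on and all later levels are off, so the induction hypothesis applies a second time. In total there are at least $2(2^{r-k}-1)+1$ switches. □

## 5. A Counterexample for Every Numbering

We build a network with many interchangeable gates, called **cells**. Given a numbering, the counter is placed on highly numbered cells. Cells with low numbers cannot move while the counter runs, so the initial strategy can use them to store a **program** that describes the wiring. The program travels through the back edge, as digits of $y_0$. It is decoded by gates that stay firm, so their numbers do not matter.

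**Parameters.** Let $m$ be a large power of two, and put $W=4m$, $r=\lfloor m/48\rfloor$ and $\lambda=c_0\log m$, with an integer constant $c_0$ fixed below. Let $p$ be a prime with $2^\lambda<p<2^{\lambda+1}$. Let $\Lambda$ be the least power of two that is at least $8(\lambda+1)$.

There are $W$ **groups** of $\Lambda$ cells each. They form four consecutive **classes** $\mathsf A,\mathsf B,\mathsf C,\mathsf D$, each with $m$ groups and $N=m\Lambda$ cells. Let $Y_K$ be the mean output of the cells of class $K$. Put
$$(\omega_{\mathsf A},\omega_{\mathsf B},\omega_{\mathsf C},\omega_{\mathsf D})=(1,4,1,22).$$

Besides the cells there are two **mode gates**, 1 and 2, and some **auxiliary** gates. These belong to the decoder and the selectors described below, and are inserted where they are needed. The order of the gates, and their number $n$, do not depend on the numerical constants that we choose later.

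**The skeleton.** Put $b=y_1-y_2$. The skeleton is the network with the following inputs.

| gate | input | $R_i$ | $R_i+x_i$ |
|---|---|---|---|
| mode gate 1 | $y_0-11$ | 0 | $U_0-11$ |
| mode gate 2 | $y_0-12$ | 0 | $U_0-12$ |
| cell of $\mathsf A$ or $\mathsf B$ | $8(b-1)$ | $8U_2$ | $8U_1-8$ |
| cell of $\mathsf C$ | $-4-Y_{\mathsf B}$ | $\bar U_{\mathsf B}$ | $8U_2-4$ |
| cell of $\mathsf D$ | $8y_2+Y_{\mathsf B}+Y_{\mathsf C}+2$ | 0 | $\bar U_{\mathsf C}+2$ |
| auxiliary gate | 0 | 0 | 0 |

*Figure 5.1: The skeleton. Here $\bar U_K$ is the mean of $U_i$ over class $K$.*

Its remaining form is
$$F=y_0+y_1+25y_2+Y_{\mathsf A}+2Y_{\mathsf B}+Y_{\mathsf C}+22Y_{\mathsf D}+\sum_{i\text{ auxiliary}}y_i .$$
This equals $U_0+U_1+U_2+\bar U_{\mathsf A}+\bar U_{\mathsf B}+\bar U_{\mathsf C}+22\bar U_{\mathsf D}+\sum_{i\text{ auxiliary}}U_i$. So the skeleton is $H$-positive for $H=n+60$. Take $\nu$ and $y_{\max}$ from Lemma 3.1.

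The purpose of the skeleton is that the inputs of any one class can be made exactly zero by turning on cells in the other classes. Everything else is added as a perturbation of norm at most $\nu$.

**The memory.** In the $j$-th group of class $\mathsf A$, and likewise of class $\mathsf D$, where $1\le j\le m$, designate $\lambda+1$ **data cells**. Give them the weights
$$a_h=2^i\sum_{0\le l<m/2}(j^l\bmod p)\,p^{3l},\qquad i=0,\dots,\lambda.$$
All other cells have weight 0. All weights are below $p^{2m}$.

Suppose that the data cells of group $j$ hold a number $z_j<p$ in binary, and let $X$ be the total weight of the cells of the class that are on. Since $mp^2<p^3$, we have $X<p^{3m/2}$, and digit $3l$ of $X$ in base $p$ is $\sum_jz_jj^l\bmod p$. A Vandermonde matrix with distinct nodes modulo $p$ is invertible. So, **using any $m/2$ groups of the class, we can prescribe these $m/2$ digits arbitrarily**. Their $\lambda$ low bits are the $\lambda m/2$ bits of the program.

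Let $\eta$ be the largest power of two with $3N\eta p^{2m}\le\nu/2$. Add $N\eta a_h(1-b)$ to the input of each cell $h$ of $\mathsf A$. Add $(N/22)\eta a_hb$ to the input of each cell $h$ of $\mathsf D$. These **memory terms** have norm at most $\nu/2$.

Call a form **small** if its norm is at most $\sigma=\eta/(100\,n\,y_{\max})$. A small form has absolute value at most $\eta/(100n)$ whenever all $|y_i|\le y_{\max}$.

**The decoder.** Let $d_1>d_2>\cdots$ be the numbers $2^ip^l$ with $0\le i\le\lambda$ and $0\le l<3m/2$. The greedy expansion of $X$ in these place values lists the bits of its base $p$ digits. Put
$$\rho_1=10-y_0-114y_2+3b.$$
For each $j$ add two gates, with outputs $y,y'$ and inputs
$$w\big(\rho_j-\eta(d_j-\tfrac34)\big),\qquad w\big(\rho_j-\eta(d_j-\tfrac14)\big).$$
Here $w\le1$ is the largest power of two that makes both inputs small. Define
$$\beta_j=\frac{2(y-y')}{w\eta},\qquad \rho_{j+1}=\rho_j-y-y'-\eta d_j\beta_j .$$
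The form $\beta_j$ equals 1 if both gates are on, and 0 if both are off. Each program bit is thus represented by one of the forms $\beta_j$. Let $\tau$ be the last of the forms $\rho_j$.

**Selectors.** Let $t$ be a form in earlier variables, and let $\beta$ represent a program bit. Let $L$ be the least power of two that is at least $2y_{\max}\max(1,\|t\|)$. A **selector** consists of two gates, with outputs $y,y'$ and inputs
$$w\big(t+L(2\beta-1)\big),\qquad w\big(t-L(2\beta-1)\big).$$
We also subtract $w(t+L)$ from $F$. Here $w\le1$ is the largest power of two that makes all three forms small. Define $[\beta]t=y/w-L\beta$.

The selector is **set** if $\beta=1$ and only its first gate is on, or if $\beta=0$ and only its second gate is on. Since $|t|<L$, a set selector has three properties:

— both of its gates are firm;

— $[\beta]t$ has the value $\beta\cdot t$;

— its total contribution to $F$, namely $y+y'-w(t+L)$, is zero.

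The norm of $[\beta]t$ is at most $2^{\mathrm{poly}(n)}\max(1,\|t\|)$.

**The router.** We use the following theorem of Beneš [3]. For $W$ a power of two, there is a fixed sequence of $O(W\log W)$ transpositions of $\{1,\dots,W\}$ such that every permutation is the product of a subsequence.

Start with $W$ constant forms: six copies of $\varepsilon^{-W}\delta_k$ for each $k\le r$, and zeros. All are at most 1. Implement each transposition with one selector and its own program bit, as
$$(t,t')\mapsto\big(t+[\beta](t'-t),\ t'-[\beta](t'-t)\big).$$
Call the resulting forms $c_1,\dots,c_W$.

**The groups.** Group $g$ has $\log\Lambda$ address bits in the program, and six further bits. The bit $\alpha_g$ says that position $g$ is a trigger. The bit $\alpha_{g,\theta}$ says that it is a helper of type $\theta$. The bit $\ell_g$ says that it is the last helper of its level in position.

Start with $Q^1=\tilde Q^1=\tau$ and $J^1=\tilde J^1=0$. For $g=1,\dots,W$, with $K$ the class of group $g$, form
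$$t_g=[\alpha_g]\big(3\varepsilon^{W-g}c_g-J^g\big)+\sum_\theta[\alpha_{g,\theta}]\big(Q^g-\theta\varepsilon^Wc_g\big).$$
Pass $t_g$ through a binary tree of $\Lambda-1$ selectors $t\mapsto([\beta]t,\ t-[\beta]t)$, controlled by the address bits. This gives a form $t_{g,h}$ for each cell $h$ of the group. When the selectors are set, it has the value $t_g$ for the addressed cell and 0 for the others. Add $(N/\omega_K)\varepsilon^gt_{g,h}$ to the input of cell $h$.

After the cells of the group, form
$$u_g=(\omega_K/N)\,\varepsilon^{-g}\sum_{h\text{ in group }g}y_h,\qquad u^\theta=[\alpha_{g,\theta}]u_g\quad(\theta=1,2,4,5),$$
$$\tilde Q^{g+1}=\tilde Q^g-\varepsilon^g\sum_\theta u^\theta-7(u^1-u^2)+(u^4-u^5),$$
$$\tilde J^{g+1}=\tilde J^g+(u^1-u^2)-(u^4-u^5),$$
$$Q^{g+1}=Q^g+[\ell_g](\tilde Q^{g+1}-Q^g),\qquad J^{g+1}=J^g+[\ell_g](\tilde J^{g+1}-J^g).$$

**The constants.** The program needs at most $c_1m\log m+4m(6+\log\Lambda)$ bits, for an absolute integer constant $c_1$. With $c_0=2c_1+1$, this is at most $\lambda m/2$ for large $m$. The cells, the decoder and the selectors each account for $O(m\log m)$ gates. So $n=O(m\log m)$.

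It remains to choose $\varepsilon$. Forms of large norm in $1/\varepsilon$ arise only from the $u_g$, and forms are never multiplied together. There are $O(n)$ additions, scalings and selections, each of which multiplies our bound on the norms by at most $2^{\mathrm{poly}(n)}$. Hence $\|t_{g,h}\|\le\Gamma\varepsilon^{-(g-1)}$, for some $\Gamma=2^{\mathrm{poly}(n)}$ independent of $\varepsilon$. Take $\varepsilon$ to be the largest power of two that is at most $\sigma/(N\Gamma)$ and satisfies Definition 4.1. Then the terms $(N/\omega_K)\varepsilon^gt_{g,h}$ are small.

Each form of the skeleton has now been changed by a form of norm at most $\nu$, and all coefficients have polynomially many bits. Lemma 3.1 turns the network into a game $G_m$.

**The initial strategy.** Let any numbering of $G_m$ be given. Scan the cells in decreasing order of their numbers, and call a group **touched** once one of its cells has been scanned. Stop when some class $K$ has $m/8$ touched groups. Choose $6r$ of these groups, and one scanned cell in each. These are the **counter cells**, and their positions are the indices of their groups. Divide them into levels as in Section 4.

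Write the program that addresses the counter cells, records their roles, and routes $c_g=\varepsilon^{-W}\delta_k$ to each position $g$ of level $k$. In the other groups, the bits $\alpha_g$, $\alpha_{g,\theta}$ and $\ell_g$ are 0. The mode gates and the cells are chosen according to Figure 5.2.

| $K$ | mode gates | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ | $\mathsf D$ | class holding the program |
|---|---|---|---|---|---|---|
| $\mathsf A$ or $\mathsf B$ | both on | 0 | 0 | 3/4 | 1/2 | $\mathsf D$ |
| $\mathsf C$ | both off | 1/4 | 1/2 | 0 | 0 | $\mathsf A$ |
| $\mathsf D$ | both off | 3/4 | 1/4 | 0 | 0 | $\mathsf A$ |

*Figure 5.2: The fraction of each class that is initially on.*

Only cells of untouched groups are turned on. This is possible because each class has at least $7m/8$ untouched groups. The program uses $m/2$ of them and turns on at most $N/8$ data cells. The untouched groups of each class contain at least $(7/8)^2N>3N/4$ cells of weight 0, which suffice to make up the required fractions.

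Let $X$ be the total weight of the cells that are on in the class holding the program. Turn the $j$-th pair of decoder gates on if $d_j$ occurs in the greedy expansion of $X$, and off otherwise. Set all selectors according to the program. Let the return vertex use the back edge.

**Lemma 5.1.** Consider the face through the initial strategy whose free vertices are the counter cells. This face carries the counter. At each of its strategies, every switchable vertex other than a counter cell is an unscanned cell.

**Proof:** Take any strategy of the face, and the solution given by Lemma 3.1. The values of $b$ and of the $\beta_j$ are determined by which gates are on. So all selectors are set, their gates are firm, and they contribute nothing to $F$. Also $t_{g,h}=0$ unless $h$ is a counter cell. Let $\Delta$ be the sum of the outputs of the decoder gates.

Suppose first that $K$ is $\mathsf A$ or $\mathsf B$. Then $b=1$, $y_0=y_2+12$ and $y_1=y_2+1$. The cells of $\mathsf A$ and $\mathsf B$ have skeleton input 0 and no memory term. We have $Y_{\mathsf C}=-3-\frac34Y_{\mathsf B}$, so the skeleton input of $\mathsf D$ is $8y_2-1+\frac14Y_{\mathsf B}$, and
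$$22Y_{\mathsf D}=11\big(8y_2-1+\tfrac14Y_{\mathsf B}\big)+\eta X.$$
Substitution gives
$$F=115y_2-1+Y_{\mathsf A}+4Y_{\mathsf B}+\eta X+\Delta,\qquad \rho_1=1-115y_2 .$$

Suppose next that $K$ is $\mathsf C$ or $\mathsf D$. Then $b=y_1=y_2=0$ and $\rho_1=10-y_0$.

— If $K=\mathsf C$, then $Y_{\mathsf A}=-2+\eta X$ and $Y_{\mathsf B}=-4$. The skeleton inputs of $\mathsf C$ and $\mathsf D$ are $0$ and $-2+Y_{\mathsf C}$.

— If $K=\mathsf D$, then $Y_{\mathsf A}=-6+\eta X$ and $Y_{\mathsf B}=-2$. The skeleton inputs of $\mathsf C$ and $\mathsf D$ are $-2$ and $0$.

In both cases $F=y_0-10+\omega_KY_K+\eta X+\Delta$.

So in all four cases the equation $F=0$ becomes
$$\rho_1=\eta X+\omega_KY_K+\Delta. \tag{1}$$
In all four cases, too, the cells of class $K$ have skeleton input 0 and memory term 0. A counter cell at position $g$ therefore has the small input $(N/\omega_K)\varepsilon^gt_g$, and the other cells of $K$ have input 0. It follows that
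$$u_g=S_gt_g\ \text{ at each counter position},\qquad \omega_KY_K=\sum_{g\text{ counter position}}\varepsilon^gu_g,\qquad |\omega_KY_K|\le\eta/100 .$$

Since also $|\Delta|\le\eta/100$ and $\eta X\le\nu$, equation (1) gives $|\rho_1|\le2\nu$. So $y_2$ is within $\nu$ of $1/115$ in the first case, and $y_0$ is within $2\nu$ of 10 in the others. Either way both mode gates are firm. Every cell other than a counter cell has input at most 0, so it is switchable only if it is on. In that case it is unscanned.

Now consider the decoder. Let $X_j$ be the integer that remains of $X$ when the greedy expansion reaches $d_j$. By (1) and induction on $j$, the value of $\rho_j$ is $\eta X_j+\omega_KY_K$ plus the outputs of the decoder gates from the $j$-th pair onwards. So $|\rho_j-\eta X_j|<\eta/4$. Both inputs of the $j$-th pair are therefore positive if $X_j\ge d_j$, and negative otherwise. Hence all decoder gates are firm, and
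$$\tau=\omega_KY_K=Q_1 .$$

Finally, the helpers occur level by level in order of position, and $Q^g$ and $J^g$ are updated exactly after the last helper of a level. So $Q^g=Q_k$ at every helper of level $k$, and $J^g=J_g$ at every trigger. With $c_g=\varepsilon^{-W}\delta_k$, the formula for $t_g$ is that of Definition 4.1. By Lemma 3.1(b), the face carries the counter. □

The lower bound now follows.

**Theorem 5.2.** There is a constant $c>0$ such that, for all sufficiently large $n$, one can construct in polynomial time a game $G$ with $n$ min vertices and the following properties. It has no max vertices, it halts under every strategy, and it becomes acyclic when one edge is deleted. For every numbering of its min vertices, there is an initial strategy from which the simple policy iteration algorithm makes at least $2^{cn/\log n}$ switches.

**Proof:** Take any numbering of $G_m$ and the initial strategy described above. Unscanned cells have lower numbers than all counter cells. By Lemma 5.1, as long as some counter cell is switchable, the algorithm switches the highest numbered switchable counter cell. It thus runs within a face that carries the counter, starting with all levels off. By Lemma 4.2 with $k=1$, it makes at least $2^{\lfloor m/48\rfloor}-1$ switches.

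The game $G_m$ has $O(m\log m)$ min vertices. Given $n$, take the largest power of two $m$ for which $G_m$ has at most $n$ min vertices, so that $m=\Omega(n/\log n)$. Pad the game with min vertices whose two edges lead to the 0-sink. These are never switchable. □

## 6. Conclusion and Open Problems

Against the worst initial strategy, the best numbering needs at most $n$ switches on an acyclic game. With one back edge it can need $2^{\Omega(n/\log n)}$, and further cycles can change only the constant in the exponent. In particular, no refinement of topological sorting into a fixed numbering makes the algorithm polynomial. On the other hand, a run of length $2^{\Omega(n)}$, such as those of [17], is possible only for an exponentially small fraction of the numberings of any game.

The constant remains open. Theorem 2.2 gives 1, and our construction gives a much smaller one. Is 1 correct, at least when any number of cycles is allowed?

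Our bounds count min vertices. The number of average vertices in $G_m$ is a large polynomial, so in terms of the total size $s$ we obtain only $2^{s^{\Omega(1)}}$. Can $O(n)$ average vertices suffice?

Our games also send the token to the back edge with probability exponentially close to 1. What can the best numbering achieve if the token stops with a fixed positive probability between consecutive visits to min vertices?
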